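\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{A parallel algorithm with rate $O(1/k^3)$ for coordinate-wise
smooth convex problems with separable constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study parallel minimization of a convex function of $n$ variables,
split into $M$ blocks, with a coordinate-wise Lipschitz gradient and
separable constraints. If $R$ bounds the weighted initial distance to
a solution, the parallel coordinate descent method of Necoara and
Clipici converges at rate $MR^2/k$, and accelerated methods at rate
$MR^2/k^2$. Under the same assumptions we give a randomized algorithm
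that uses $O(k)$ rounds in expectation, with $O(P)$ simultaneous
gradient evaluations per round, and has expected error
$O\big(nR^2/k^3+\sqrt{Mn/P}\,R^2/k^2\big)$. For blocks of bounded
size, accuracy $\eps$ is thus reached in $O((MR^2/\eps)^{1/3})$ rounds
with $O(MR^2/\eps)$ gradient evaluations in total. We obtain a
corresponding linear rate for strongly convex functions. For equal
blocks, polynomially many evaluations per round and $k$ up to order
$\sqrt{n/\log n}$, we also show that the best possible error is
$R^2\min\{M/k^2,n/k^3\}$, up to logarithmic factors.
\end{abstract}

\begin{keyword}
Parallel algorithm \sep coordinate-wise Lipschitz gradient \sep
(sub)linear convergence rate \sep lower complexity bound \sep
suboptimal model predictive control.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many convex problems have variables that are grouped in blocks,
coupled in the objective but constrained separately. Input
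constrained model predictive control (MPC) of a network is an example.
For such problems Necoara and Clipici \cite{NC} introduced the
parallel coordinate descent method PCDM, building on \cite{Nes12}.
Suppose there are $M$ blocks with Lipschitz constants $L_i$, and let
$r_0^2=\sum_iL_i\|u_0^i-u_*^i\|^2$. Their Theorem~1 states that
\begin{equation}\label{old}
f(u_k)-f^*\le\frac{M}{M+k}\Big(\frac12r_0^2+f(u_0)-f^*\Big).
\end{equation}
If $f$ is $\sigma_1$-strongly convex in the same weighted norm, their
Theorem~2 gives an error bound that is halved every $O(M/\sigma_1)$
iterations.

Later work treated random subsets of blocks and partially separable
objectives \cite{RT,TTR}, and numerical worst-case analysis of block
methods \cite{KGHN}. The best rates come from acceleration. Without
further structure, the fast gradient method \cite{BT,Nes04} and the
fully parallel version of \cite{FR} have error $O(Mr_0^2/k^2)$. In the
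strongly convex case the fast gradient method halves its error bound
every $O(\sqrt{M/\sigma_1})$ iterations. Cutting plane methods
\cite{Vai} use a number of iterations nearly linear in the dimension
$n$, so we are interested in $k<n$.

These methods evaluate the gradient at one point per iteration. As in
\cite{Nem}, one may instead evaluate it at many points simultaneously
and count the \emph{rounds} of evaluations. For functions that only
have a globally Lipschitz gradient, this gives essentially no gain in
high dimension \cite{DG}. For $G$-Lipschitz nonsmooth functions and a
solution within distance $R$, accuracy $\eps$ can be reached in
$n^{1/3}(GR/\eps)^{2/3}$ rounds, up to logarithms
\cite{BJLLS,ReSQue,JST}. In our class $G$ can be of order $MR$ or
larger, and then this bound is worse than that of the fast gradient
method.

The main contribution of this paper is to show that coordinate-wise
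smoothness permits a rate faster than $1/k^2$. Given $R\ge r_0$, our
algorithm attains
\begin{equation}\label{new}
\E f(u)-f^*=O\Big(\frac{nR^2}{k^3}
+\frac{\sqrt{Mn}\,R^2}{k^2\sqrt P}\Big)
\end{equation}
in $O(k)$ expected rounds of $O(P)$ evaluations (Theorem~\ref{th1}).
There are no logarithmic factors. With $P$ of order $Mk^2/n$, the
bound improves on the accelerated one by the factor $Mk/n$. The gain
therefore starts when $k$ exceeds a constant times the average block
size. In the strongly convex case the error bound is halved every
$O((n/\sigma_1)^{1/3})$ rounds (Theorem~\ref{th2}). A lower bound
shows that the term $n/k^3$ is nearly optimal in a wide range
(Theorem~\ref{th3}). For $n=O(M)$ and $\kappa=MR^2/\eps\ge1$, the
orders of complexity are as follows, where we omit the initial gap
in \eqref{old}.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
 & rounds & projections & gradients\\ \hline
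PCDM \cite{NC} & $\kappa$ & $\kappa$ & $\kappa$\\
accelerated methods & $\kappa^{1/2}$ & $\kappa^{1/2}$ & $\kappa^{1/2}$\\
this paper & $\kappa^{1/3}$ & $\kappa^{1/2}$ & $\kappa$\\ \hline
\end{tabular}
\end{center}
The gain over accelerated methods is thus in the number of rounds of
gradient evaluations. It is paid for by more evaluations per round.

We use several known ideas. Gaussian smoothing for parallel
optimization appears in \cite{DBW}. Reweighting one batch of samples
to estimate gradients in a whole ball is due to \cite{BJLLS,ReSQue}.
That about $(R/\rho)^{2/3}$ balls of radius $\rho$ suffice was shown
in \cite{BJLLS,BallOracle}. Our inner loop is the accelerated
stochastic method of \cite{Lan12}, nested as in gradient sliding
\cite{Lan16}. Our outer step is damped in the spirit of \cite{CHJJS}
and averaged as in \cite{Look}. To our knowledge, three points are
new. The first is the use of the block constants to control the bias
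and variance of these local models; the global Lipschitz constant
alone would give $Mn/k^3$, which is of no use for $k<n$. The second
is a stopping rule that removes the need for line searches, ball
constrained subproblems and bias reduction. The third is a hard
instance with small block constants, which adapts constructions from
\cite{BJLLS,GN,Nem}.

Section~\ref{sec2} presents the algorithm and its rates of
convergence. Section~\ref{sec3} proves the lower bound, and
Section~\ref{sec4} discusses the use of the algorithm in MPC.

\section{A parallel smoothing algorithm for convex problems with
separable constraints}\label{sec2}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner
product and norm. A vector $u\in\rset^n$ has blocks
$u^i\in\rset^{n_i}$, and $E^i$ embeds the $i$th block, so that
$u=\sum_{i=1}^ME^iu^i$. Consider the problem
\begin{equation}\label{prob}
f^*=\min_{u\in U}f(u),\qquad U=U^1\times\dots\times U^M,
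\end{equation}
where the sets $U^i$ are closed and convex and a solution $u_*$
exists. As in \cite{NC}, the function $f:\rset^n\to\rset$ is convex
and differentiable, and
\begin{equation}\label{lip}
\|\nabla_if(u+E^ih)-\nabla_if(u)\|\le L_i\|h\|
\qquad\forall u\in\rset^n,\ h\in\rset^{n_i}.
\end{equation}
The change of variables $u^i\mapsto\sqrt{L_i}\,u^i$ preserves the form
of \eqref{prob} and turns the weighted norm into the Euclidean one.
\emph{From now on we therefore take $L_i=1$}, and $r_0=\|u_0-u_*\|$.
The projection $\Pi$ onto $U$ consists of $M$ independent projections
onto the sets $U^i$.

Put $D(v,u)=f(v)-f(u)-\ip{\nabla f(u)}{v-u}$. From \eqref{lip} we have
\begin{equation}\label{block}
D(u+E^ih,u)\le\tfrac12\|h\|^2.
\end{equation}
The point $v$ is the average of the $M$ points $u+ME^i(v^i-u^i)$.
Convexity and \eqref{block} then give the first of the inequalities
\begin{equation}\label{global}
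D(v,u)\le\tfrac M2\|v-u\|^2,\qquad
\|\nabla f(v)-\nabla f(u)\|^2\le2M\,D(v,u).
\end{equation}
For convex functions, the first is equivalent to the second and to
$\nabla f$ being $M$-Lipschitz \cite[Theorem 2.1.5]{Nes04}.

\subsection{Gradient estimates from one round}

Let $\xi$ be a standard Gaussian vector in $\rset^n$. For $\rho>0$
define $f_\rho(u)=\E f(u+\rho\xi)$ and
\[
G(y,h,\xi)=\nabla f(y)+e^{\ip{\xi}{h}-\|h\|^2/2}
\big(\nabla f(y+\rho\xi)-\nabla f(y)\big).
\]
The gradients in this formula do not depend on $h$. They can thus be
evaluated before $h$ is known.

\begin{lemma}\label{smooth}
(i) The function $f_\rho$ is convex, its gradient is $M$-Lipschitz,
and $f\le f_\rho\le f+n\rho^2/2$.\\
(ii) If $\|h\|\le1$, then $\E G(y,h,\xi)=\nabla f_\rho(y+\rho h)$ and
\[
\E\|G(y,h,\xi)-\nabla f_\rho(y+\rho h)\|^2\le14Mn\rho^2.
\]
\end{lemma}
\begin{proof}
(i) Averaging preserves convexity and the Lipschitz constant of the
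gradient, and $f\le f_\rho$ is Jensen's inequality. For fixed $v$,
\eqref{block} gives $\E f(v+\rho E^i\xi^i)\le f(v)+n_i\rho^2/2$. The
blocks of $\xi$ are independent, so adding them one at a time proves
the upper bound.

(ii) A shift of the Gaussian density gives
$\E[e^{\ip{\xi}{h}-\|h\|^2/2}\psi(\xi)]=\E\psi(\xi+h)$ for continuous
$\psi$ of polynomial growth. This proves the formula for the mean. The
variance is at most the second moment of $G-\nabla f(y)$. By the same
identity with $2h$ in place of $h$, and by \eqref{global}, this moment
equals
\[
e^{\|h\|^2}\,\E\|\nabla f(y+2\rho h+\rho\xi)-\nabla f(y)\|^2
\le2eM\,\E D(y+2\rho h+\rho\xi,y).
\]
By (i), \eqref{global} and $M\le n$,
\[
\E D(y+2\rho h+\rho\xi,y)\le\tfrac12n\rho^2+D(y+2\rho h,y)
\le\tfrac12n\rho^2+2M\rho^2\le\tfrac52n\rho^2.
\]
The claim follows since $5e<14$. \qed
\end{proof}

\subsection{Parallel Smoothing Method}

Fix $R>0$. With an integer $K\ge1$ and an accuracy $\eps>0$ we
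associate the parameters
\begin{gather*}
\Delta=\frac R{\sqrt K},\qquad\rho=\frac\Delta K,\qquad
B=\frac{R^2}{K\eps},\qquad Q=\frac{MnR^4}{K^4\eps^2},\\
J=\Big\lceil\frac1K\sqrt{8MR^2/\eps}\,\Big\rceil,\qquad
m=\Big\lceil\frac{56Q}J\Big\rceil,\qquad
\alpha_t=\frac{2Bt}{J(J+1)}.
\end{gather*}
One round updates a pair of points $x,z\in U$. It takes projected
steps from $z$ until the samples are used up or the iterate leaves the
ball of radius $\Delta$. It then moves halfway back to $z$.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\begin{center}\textbf{Procedure Round}$(x,z;K,\eps)$\end{center}
\begin{enumerate}
\item Set $y=x+(z-x)/K$. Draw independent standard Gaussian vectors
$\xi_{t,l}$ for $1\le t\le J$, $1\le l\le m$.
\textbf{Evaluate in parallel} $\nabla f(y)$ and all
$\nabla f(y+\rho\xi_{t,l})$.
\item Set $w_0=\bar w_0=z$. For $t=1,2,\dots$ compute
\begin{align*}
q_t&=\tfrac{t-1}{t+1}\bar w_{t-1}+\tfrac2{t+1}w_{t-1},\\
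g_t&=\tfrac1m\textstyle\sum_{l=1}^m
G\big(y,(q_t-z)/\Delta,\xi_{t,l}\big),\\
w_t&=\Pi(w_{t-1}-\alpha_tg_t),\\
\bar w_t&=\tfrac{t-1}{t+1}\bar w_{t-1}+\tfrac2{t+1}w_t,
\end{align*}
until $\|w_t-z\|>\Delta$ or $t=J$. Call the last index $\tau$.
\item Return
\[
\gamma=\frac{\tau(\tau+1)}{J(J+1)},\qquad
x^+=x+\frac\gamma K(\bar w_\tau-x),\qquad z^+=\frac{z+w_\tau}2.
\]
\end{enumerate}}}
\end{center}

Only Step 1 evaluates gradients of $f$. The full method runs this
procedure in stages. Its inputs are $u_0\in U$, the radius $R$, a
power of two $K\ge1$ and a number $P\ge1$. We set
\begin{equation}\label{epsdef}
\eps=R^2\max\Big\{\frac n{K^3},\ \frac{\sqrt{Mn}}{K^2\sqrt P}\Big\}.
\end{equation}

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\begin{center}\textbf{Algorithm PSM}\end{center}
Set $u=\Pi(u_0-\nabla f(u_0)/M)$. For $K'=1,2,4,\dots,K$:
\begin{enumerate}
\item Set $\eps'=(K/K')^3\eps$, $x_0=u$ and $z_0=u_0$.
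\item For $j=0,1,\dots$ compute
$(\gamma_j,x_{j+1},z_{j+1})=\mathrm{Round}(x_j,z_j;K',\eps')$,
until $\gamma_0+\dots+\gamma_j\ge16K'$.
\item Set $u=\sum_j\gamma_jx_j\big/\sum_j\gamma_j$.
\end{enumerate}
Return $u$.}}
\end{center}

All iterates are projections onto $U$ or convex combinations of points
of $U$, so they are feasible. The sample points $y+\rho\xi_{t,l}$ need
not be feasible. The next lemma shows that a round which stops early
still makes progress.

\begin{lemma}\label{round}
Let $x,z\in U$ and $\eps\ge nR^2/K^3$. Define $F=f_\rho-f^*$ and
$V(x,z)=F(x)+\eps\|z-u_*\|^2/R^2$. Then the output of
$\mathrm{Round}(x,z;K,\eps)$ satisfies
\begin{equation}\label{key}
\E\Big[V(x^+,z^+)+\frac\gamma K\big(F(x)-\eps\big)
+\frac\eps{4K}\mathbf 1_{\{\gamma<1\}}\Big]\le V(x,z).
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi(w)=Kf_\rho(x+(w-x)/K)$. This function is convex, its
gradient is $(M/K)$-Lipschitz, and
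$\nabla\phi(w)=\nabla f_\rho(y+\rho(w-z)/\Delta)$. Put
$B_t=\alpha_1+\dots+\alpha_t$, $B_0=0$ and
$\zeta_t=g_t-\nabla\phi(q_t)$. By the choice of the parameters,
\[
\frac{\alpha_t}{B_t}=\frac2{t+1},\qquad B_\tau=\gamma B,\qquad
\frac MK\,\frac{\alpha_t^2}{B_t}\le\frac{4MB}{KJ^2}\le\frac12.
\]
Since $\bar w_t-q_t=(\alpha_t/B_t)(w_t-w_{t-1})$, smoothness and then
convexity of $\phi$ give, for $t\le\tau$,
\begin{align*}
B_t\phi(\bar w_t)&\le B_t\big(\phi(q_t)
+\ip{\nabla\phi(q_t)}{\bar w_t-q_t}\big)+\tfrac14\|w_t-w_{t-1}\|^2\\
&\le B_{t-1}\phi(\bar w_{t-1})+\alpha_t\phi(u_*)
+\alpha_t\ip{g_t-\zeta_t}{w_t-u_*}+\tfrac14\|w_t-w_{t-1}\|^2.
\end{align*}
The optimality condition of the projection and Young's inequality give
\begin{align*}
\alpha_t\ip{g_t}{w_t-u_*}&\le\tfrac12\|w_{t-1}-u_*\|^2
-\tfrac12\|w_t-u_*\|^2-\tfrac12\|w_t-w_{t-1}\|^2,\\
-\alpha_t\ip{\zeta_t}{w_t-u_*}&\le\alpha_t\ip{\zeta_t}{u_*-w_{t-1}}
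+\alpha_t^2\|\zeta_t\|^2+\tfrac14\|w_t-w_{t-1}\|^2.
\end{align*}
Combining these inequalities and summing over $t\le\tau$, we obtain
\begin{equation}\label{inner}
\gamma B\big(\phi(\bar w_\tau)-\phi(u_*)\big)
\le\tfrac12\|z-u_*\|^2-\tfrac12\|w_\tau-u_*\|^2+Z,
\end{equation}
where
\[
Z=\sum_{t=1}^J\mathbf 1_{\{\tau\ge t\}}
\big(\alpha_t\ip{\zeta_t}{u_*-w_{t-1}}+\alpha_t^2\|\zeta_t\|^2\big).
\]

The event $\{\tau\ge t\}$ is determined by the samples of steps
$1,\dots,t-1$. On this event $w_0,\dots,w_{t-1}$ lie within distance
$\Delta$ of $z$, and so does their convex combination $q_t$. By
Lemma~\ref{smooth}(ii), conditionally on those samples, $\zeta_t$ has
mean zero and second moment at most $14Mn\rho^2/m$. Moreover
$\sum_{t\le\tau}\alpha_t^2\le\alpha_JB_\tau\le2\gamma B^2/J$. Hence
\begin{equation}\label{noise}
\frac{\E Z}B\le\frac{28BMn\rho^2}{Jm}\,\E\gamma
=\frac{28Q\eps}{Jm}\,\E\gamma\le\frac\eps2\,\E\gamma.
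\end{equation}

Since $z^+$ is the midpoint of $z$ and $w_\tau$,
\begin{equation}\label{mid}
\tfrac12\|z-u_*\|^2-\tfrac12\|w_\tau-u_*\|^2
=\|z-u_*\|^2-\|z^+-u_*\|^2-\tfrac14\|w_\tau-z\|^2.
\end{equation}
If $\gamma<1$, then $\tau<J$ and so $\|w_\tau-z\|^2>R^2/K$.

Finally, Lemma~\ref{smooth}(i) and $n\rho^2=nR^2/K^3\le\eps$ give
$f_\rho(u_*)\le f^*+\eps/2$. By convexity,
\[
f_\rho(x^+)\le(1-\gamma)f_\rho(x)+\frac\gamma K\phi(\bar w_\tau),
\qquad\phi(u_*)\le(K-1)f_\rho(x)+f^*+\frac\eps2.
\]
It follows that
\[
F(x^+)\le F(x)-\frac\gamma K\Big(F(x)-\frac\eps2\Big)
+\frac\gamma K\big(\phi(\bar w_\tau)-\phi(u_*)\big).
\]
Bound the last term by \eqref{inner} and \eqref{mid}, using
$1/(KB)=\eps/R^2$. Taking expectations and applying \eqref{noise}
yields \eqref{key}. \qed
\end{proof}

We can now prove the sublinear rate \eqref{new}.

\begin{theorem}\label{th1}
Let $f$ be convex and satisfy \eqref{lip}, let $r_0\le R$, and let
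$\eps$ be given by \eqref{epsdef}. Then Algorithm PSM has the
following properties:\\
(i) Its output $u\in U$ satisfies
\[
\E f(u)-f^*\le3\eps
=3R^2\max\Big\{\frac n{K^3},\ \frac{\sqrt{Mn}}{K^2\sqrt P}\Big\}.
\]
(ii) The expected number of rounds is at most $372K$, and every round
has at most $61P$ gradient evaluations.\\
(iii) The expected number of projections onto $U$ is at most
$372\big(K+\sqrt{8MR^2/\eps}\,\big)$.\\
The same holds for a random $u_0\in U$, independent of the samples,
with $\E r_0^2\le R^2$.
\end{theorem}
\begin{proof}
Consider a stage with parameters $K',\eps'$. We have
$\eps'\ge nR^2/K'^3$, so Lemma~\ref{round} applies to each of its
rounds, conditionally on the past. Denote the associated parameters by
$J',m',Q'$. Since $\gamma_j\ge1/J'^2$, the number of rounds is a
bounded stopping time. At the end of the stage,
$16K'\le\sum_j\gamma_j\le17K'$.

Let $e_{\rm in}$ and $e_{\rm out}$ be the values of $\E f(u)-f^*$
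before and after the stage. Let $N_<$ count its rounds with
$\gamma_j<1$. By Lemma~\ref{smooth}(i), we have $V\ge0$ on $U\times U$
and $\E V(x_0,z_0)\le e_{\rm in}+\eps'/2+\eps'$. Since $f_\rho\ge f$
and $f$ is convex, the new point $u$ satisfies
\[
\frac1{K'}\sum_j\gamma_jF(x_j)\ge16\big(f(u)-f^*\big).
\]
Summing \eqref{key} over the stage therefore gives
\begin{equation}\label{stage}
16e_{\rm out}+\frac{\eps'}{4K'}\E N_<\le e_{\rm in}+18.5\,\eps'.
\end{equation}

We claim that $e_{\rm in}\le24\eps'$ in every stage. By
\eqref{global}, the initial point $u$ satisfies
\[
f(u)\le\min_{v\in U}\Big\{f(u_0)+\ip{\nabla f(u_0)}{v-u_0}
+\frac M2\|v-u_0\|^2\Big\}\le f^*+\frac M2r_0^2.
\]
In the first stage $\eps'\ge nR^2$, so the claim holds there. Whenever
it holds, \eqref{stage} gives $e_{\rm out}\le3\eps'$ and
$\E N_<\le170K'$. The next stage has accuracy $\eps'/8$, so the claim
follows by induction. The last stage proves (i).

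At most $16K'$ rounds of a stage have $\gamma_j=1$. Including the
initial gradient step, the expected number of rounds is thus at most
$1+186(2K-1)\le372K$. By \eqref{epsdef},
\[
Q'=\Big(\frac{K'}K\Big)^2\frac{MnR^4}{K^4\eps^2}\le P.
\]
Since $M\le n$, we also have $J'\le1+\sqrt8\,Q'^{1/4}\le4P$. A round
therefore has $1+J'm'\le1+56Q'+J'\le61P$ evaluations, which proves
(ii). It has at most $J'$ projections, and $K'^2\eps'\ge K^2\eps$
gives $J'\le1+\sqrt{8MR^2/\eps}/K$. This proves (iii). \qed
\end{proof}

In particular, the choice
\begin{equation}\label{Pchoice}
P=\max\{1,MK^2/n\}
\end{equation}
gives $\eps=nR^2/K^3$. The expected total number of gradient
evaluations is then $O(K+MR^2/\eps)$.

\begin{remark}\label{hp}
Function values allow a fixed number of rounds. By Markov's
inequality, with probability at least $1/2$ the algorithm stops within
$1488K$ rounds and has error at most $12\eps$. Run
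$\lceil\log_2(1/\delta)\rceil$ independent copies in parallel for that
many rounds, and use one more round to select the best point among
$u_0$ and the available outputs. Its error is at most $12\eps$ with
probability at least $1-\delta$.

If no bound on $r_0$ is known, fix $\eps$ and do this for
$K=1,2,4,\dots$, with $R^2=K^3\eps/n$ and \eqref{Pchoice}, keeping the
best point found. The same guarantee then holds after
$O(1+(nr_0^2/\eps)^{1/3})$ rounds.
\end{remark}

For strongly convex functions we obtain a linear rate by restarting.

\begin{theorem}\label{th2}
In addition to the assumptions of Theorem~\ref{th1}, let $f$ be
$\sigma_1$-strongly convex. Let $K$ be the least power of two with
$K^3\ge12n/\sigma_1$, and choose $P$ by \eqref{Pchoice}. For $j\ge0$,
let $u_{j+1}$ be the output of Algorithm PSM started at $u_j$ with
radius $R_j=2^{-j/2}R$. Then
\[
\E f(u_j)-f^*\le2^{-j}\,\frac{\sigma_1R^2}2\qquad\forall j\ge1.
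\]
In expectation, each run takes $O((n/\sigma_1)^{1/3})$ rounds and
$O((n/\sigma_1)^{1/3}+M/\sigma_1)$ gradient evaluations.
\end{theorem}
\begin{proof}
Suppose $\E\|u_j-u_*\|^2\le R_j^2$, which is true for $j=0$. By strong
convexity and Theorem~\ref{th1}(i),
\[
\frac{\sigma_1}2\E\|u_{j+1}-u_*\|^2\le\E f(u_{j+1})-f^*
\le\frac{3nR_j^2}{K^3}\le\frac{\sigma_1}2R_{j+1}^2.
\]
This completes the induction and proves the rate. From \eqref{block}
we have $\sigma_1\le1$, so $K^3<96n/\sigma_1$. The counts now follow
from Theorem~\ref{th1}(ii). \qed
\end{proof}

\section{A lower bound for parallel algorithms}\label{sec3}

A \emph{$(k,P)$-method} is a possibly randomized algorithm with $k$
rounds. In each round it receives $f$ and $\nabla f$ at up to $P$
points of $\rset^n$, chosen from the answers of earlier rounds. It
then outputs a point $\hat u$. Its other computations are
unrestricted.

Our hard instance combines the random chain of \cite{Nem}, smoothed
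locally as in \cite{GN}, with a smooth variant of the wall function of
\cite{BJLLS}. For $q\in(1,2]$ and $c\in\rset^d$ define
\[
\Sigma_q(c)=\max\Big\{\ip\pi c-\frac1q\sum_j\pi_j^q:\
\pi\ge0,\ \sum_j\pi_j=1\Big\}.
\]
The maximizer is unique and equals $\nabla\Sigma_q(c)$. Thus
$\Sigma_q$ is convex, nondecreasing and $1$-Lipschitz in
$\|\cdot\|_\infty$. Also $\max_jc_j-1\le\Sigma_q(c)\le\max_jc_j$.

\begin{lemma}\label{smax}
(i) If $c_j\le c_l-1$ for some $l$, the maximizer has $\pi_j=0$. Hence
deleting entry $j$ changes neither the value nor the other components
of the gradient.\\
(ii) For all $c,h\in\rset^d$,
\[
\Sigma_q(c+h)\le\Sigma_q(c)+\ip{\nabla\Sigma_q(c)}h
+\frac{d^{\,q-1}}{2(q-1)}\|h\|_\infty^2.
\]
\end{lemma}
\begin{proof}
(i) If $\pi_j>0$, moving mass from $j$ to $l$ increases the objective
at rate $c_l-c_j-\pi_l^{q-1}+\pi_j^{q-1}>0$.

(ii) For positive $\pi$ in the simplex, Cauchy--Schwarz and
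$\sum_j\pi_j^{2-q}\le d^{\,q-1}$ give
$\sum_j\pi_j^{q-2}v_j^2\ge d^{\,1-q}(\sum_j|v_j|)^2$. So
$\frac1q\sum_j\pi_j^q$ is $(q-1)d^{\,1-q}$-strongly convex on the
simplex in the $\ell_1$ norm. The conjugate of a $\mu$-strongly convex
function is $(1/\mu)$-smooth in the dual norm, which is the claim.
\qed
\end{proof}

\begin{theorem}\label{th3}
Let all blocks have dimension $n/M$, and let $U=\rset^n$ and $u_0=0$.
Let $k,P\ge1$, $N=k+1$ and $\lambda=\ln(12n^2P)$, and assume
$n\ge240\lambda N^2$. For every $(k,P)$-method and every $R>0$ there
is a convex $f$ satisfying \eqref{lip} with $L_i=1$, and having a
minimizer of norm $R$, such that with probability at least $1/2$
\[
f(\hat u)-f^*\ge\frac{R^2}{72000\,\lambda}
\min\Big\{\frac n{N^3},\ \frac M{N^2\log_2N}\Big\}.
\]
\end{theorem}
\begin{proof}
\emph{The instance.} Put $\omega^2=4\lambda/n$ and $q=1+1/\log_2N$.
Let $a_1,\dots,a_N$ be uniformly random orthonormal vectors. Define
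\begin{align*}
c_j(u)&=\ip{a_j}u-15j,\qquad
s_t(u)=3+\frac{\Sigma_q(c_1(u),\dots,c_t(u))}{15N},\\
W_t(u)&=\max\Big\{\ip vu-\frac{\|v\|^2}{2\omega^2}:\
\|v\|\le\omega,\ |\ip{a_j}v|\le\omega^2\text{ for }j\le t\Big\},\\
\psi(u)&=\Sigma_2\big(0,\ s_N(u),\ W_N(u)-2\big).
\end{align*}
The gradient of $W_t$ is its unique maximizer $v$. It has norm at most
$\omega$ and is $\omega^2$-Lipschitz. The function $\psi$ is convex
and differentiable, and $\psi\ge-1/2$.

At $\bar u=-60N\sum_ja_j$ we have $s_N(\bar u)\le-1$ and
$W_N(\bar u)\le60N^2\omega^2\le1$. Lemma~\ref{smax}(i) gives
$\psi(\bar u)=-1/2$. Thus $\bar u$ is a minimizer, and
$\|\bar u\|^2=3600N^3$.

\emph{Block constants.} Suppose that
\begin{equation}\label{flat}
\|a_j\|_\infty\le\omega\qquad(1\le j\le N).
\end{equation}
Then each block of each $a_j$ has norm at most
$\mu=\sqrt{4\lambda/M}$. Let $h$ be supported on one block. By
Lemma~\ref{smax}(ii) and $N^{q-1}=2$,
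\begin{gather*}
|s_N(u+h)-s_N(u)|\le\frac{\mu\|h\|}{15N},\\
s_N(u+h)-s_N(u)\le\ip{\nabla s_N(u)}h
+\frac{\mu^2\log_2N}{15N}\|h\|^2.
\end{gather*}
Apply Lemma~\ref{smax}(ii) to the outer function $\Sigma_2$, with
$d=3$, and use these estimates and the bounds on $W_N$. We find that
$\psi(u+h)-\psi(u)-\ip{\nabla\psi(u)}h$ is at most
\[
\frac12\Big(\frac{2\mu^2\log_2N}{15N}+\omega^2
+\frac{3\mu^2}{225N^2}+3\omega^2\Big)\|h\|^2\le\frac\Lambda2\|h\|^2,
\]
where
\[
\Lambda=\frac{16\lambda}n+\frac{4\lambda\log_2N}{MN}.
\]
Since $\psi$ is convex, it satisfies \eqref{lip} with all constants
equal to $\Lambda$.

We take $f(u)=\psi(bu)/(\Lambda b^2)$ with $b=\|\bar u\|/R$. Under
\eqref{flat}, it has $L_i=1$ and a minimizer of norm $R$. The numbers
$b$ and $\Lambda$ are not random, so we may regard the method as acting
on $\psi$. An error of $1$ for $\psi$ corresponds to the error
$R^2/(3600N^3\Lambda)$ for $f$, which is at least the stated bound.

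\emph{An auxiliary run.} Fix the random choices of the method. Answer
its queries in round $t$ with the value and gradient of
\[
\psi_t(u)=\Sigma_2\big(0,\ s_t(u),\ W_{t-1}(u)-2\big),
\]
and treat the output as a query in round $N$. A query $u$ of round $t$
then depends only on $a_1,\dots,a_{t-1}$, and so does
$\nabla W_{t-1}(u)$. Let $u_\perp$ be the component of $u$ orthogonal
to $a_1,\dots,a_{t-1}$, and put $\beta=\omega\|u_\perp\|$. Let
$\mathcal E$ be the event that \eqref{flat} holds and that, for every
$t$ and every query $u$ of round $t$,
\begin{equation}\label{good}
|\ip{a_j}u|\le\beta,\qquad|\ip{a_j}{\nabla W_{t-1}(u)}|\le\omega^2
\qquad(t\le j\le N).
\end{equation}

A uniform unit vector $a$ in dimension $d$ satisfies
$\Pr(|\ip ae|>\omega)\le2e^{-d\omega^2/2}$ for each fixed unit vector
$e$ \cite[Lemma 2.2]{Ball}. Given $a_1,\dots,a_{t-1}$, each $a_j$ with
$j\ge t$ is a uniform unit vector of their orthogonal complement,
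whose dimension is at least $n/2$. So each scalar inequality in
\eqref{flat} and \eqref{good} fails with probability at most
$2e^{-\lambda}$. There are at most $nN+2N^2P\le3n^2P$ of them, and
hence $\Pr(\mathcal E)\ge1/2$.

\emph{On $\mathcal E$ the auxiliary answers are correct.} Let $u$ be a
query of round $t$. By \eqref{good}, the maximizer in $W_{t-1}(u)$ is
feasible for $W_N(u)$. Thus $W_N$ and $W_{t-1}$ have the same value
and gradient at $u$. The choice $v=\omega u_\perp/\|u_\perp\|$, or
$v=0$ if $u_\perp=0$, shows that
\begin{equation}\label{wall}
W_N(u)=W_{t-1}(u)\ge\beta-\tfrac12.
\end{equation}
We distinguish three cases.
\begin{enumerate}
\item[(a)] $\beta\le7$. For $j>t$ we have
$c_j(u)\le\beta-15(t+1)\le c_t(u)-1$.
\item[(b)] $\beta>7$ and $c_l(u)\ge\beta+1$ for some $l\le t$. For
$j>t$ we have $c_j(u)\le\beta\le c_l(u)-1$.
\item[(c)] $\beta>7$ and there is no such $l$. Then
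$c_j(u)\le\beta+1$ for all $j$, so both $s_t(u)$ and $s_N(u)$ are at
most
\[
3+\frac{\beta+1}{30}\le\beta-\frac72\le\big(W_N(u)-2\big)-1.
\]
\end{enumerate}
In cases (a) and (b), Lemma~\ref{smax}(i) shows that $s_N$ and $s_t$
have the same value and gradient at $u$. In case (c), it allows us to
delete the middle entry in both $\psi$ and $\psi_t$. So $\psi$ and
$\psi_t$ always have the same value and gradient at $u$. By induction
over the rounds, on $\mathcal E$ the auxiliary run is the true run.

\emph{The output.} Apply \eqref{good} and \eqref{wall} to $\hat u$,
with $t=N$. If $\beta\le7$, then $c_N(\hat u)\ge-15N-7$, and so
$s_N(\hat u)\ge2-8/(15N)\ge3/2$. If $\beta>7$, then
$W_N(\hat u)-2\ge3/2$. In both cases
$\psi(\hat u)\ge1/2=\psi(\bar u)+1$.

Thus, for every fixing of the random choices of the method, with
probability at least $1/2$ condition \eqref{flat} holds and the error
is at least $1$. By averaging, some fixed $a_1,\dots,a_N$ satisfying
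\eqref{flat} give this error with probability at least $1/2$ over the
choices of the method. \qed
\end{proof}

The fast gradient method has error $O(MR^2/k^2)$, and
Remark~\ref{hp} gives $O(nR^2/k^3)$. In the range of
Theorem~\ref{th3}, the best error attainable with polynomially many
evaluations per round is therefore $R^2\min\{M/k^2,n/k^3\}$, up to
logarithmic factors. For scalar blocks the upper and lower bounds
differ by a factor $O(\log n)$.

\begin{remark}
The exponent $1/3$ in Theorem~\ref{th2} cannot be lowered either. Let
$n=M$ and $\sqrt{\lambda/n}\le\sigma_1\le1/2$. Take $f$ from
Theorem~\ref{th3} and consider
$(1-\sigma_1)f+\frac{\sigma_1}2\|\cdot\|^2$. This function has
$L_i=1$, is $\sigma_1$-strongly convex, and has a minimizer of norm at
most $R$. A point with error at most $\sigma_1R^2$ for it has error at
most $3\sigma_1R^2$ for $f$. By Theorem~\ref{th3}, finding such a
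point with probability above $1/2$ requires
$k+1=\Omega((n/(\lambda\sigma_1))^{1/3})$.
\end{remark}

\begin{remark}
Randomization is necessary when $N(P+1)\le n/2$. Against a
deterministic method, choose $a_t$ after the queries of round $t$ are
announced. Take it orthogonal to all queries so far and to
$a_1,\dots,a_{t-1}$. The available subspace has dimension at least
$n/2$, so by the concentration bound above it contains a unit vector
satisfying \eqref{flat}. Now $\ip{a_j}u=0$ for all $j\ge t$ and all
queries $u$ of round $t$. The argument of case (a) always applies, and
the entry $W_N-2$ can be dropped, together with the term $16\lambda/n$
in $\Lambda$. The error is then at least
$MR^2/(14400\,\lambda N^2\log_2N)$.
\end{remark}

\section{Application of Algorithm PSM to suboptimal MPC}\label{sec4}

Consider the MPC problem of \cite[Section 3.1]{NC}. It has $M$ coupled
linear subsystems with local input constraints. Let the horizon be
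$H$, let subsystem $i$ have $m_i$ inputs, and let the stage and
terminal costs be convex with Lipschitz gradients. Eliminating the
states gives problem \eqref{prob} with $n=H\sum_im_i$. One gradient
requires a forward simulation of the network and a backward adjoint
pass. A round of Algorithm PSM is a batch of such simulations, all
independent of one another.

If the condensed cost is $\sigma_1$-strongly convex,
Theorem~\ref{th2} halves the error bound with
$O((H\sum_im_i/\sigma_1)^{1/3})$ consecutive batches in expectation.
The bounds for PCDM and the fast gradient method are $O(M/\sigma_1)$
and $O(\sqrt{M/\sigma_1})$ consecutive simulations.

The output of Algorithm PSM is feasible for every realization of the
samples. Suppose the controller applies the cheaper of this output and
the warm start. Then the cost never exceeds that of the warm start.
These are the two properties of the solver on which the stability
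argument for suboptimal MPC rests \cite[Section 3.3]{NC}, \cite{SMR}.

The method is intended for problems in which the simulations dominate
the running time and the costs are not quadratic. A quadratic cost can
be identified in one round of $n+1$ evaluations. Also, the inner steps
need sums over all subsystems, so we do not claim a saving in
communication.

\section{Conclusions}

Under the assumptions used for parallel coordinate descent in
\cite{NC}, simultaneous gradient evaluations give the rate
$O(nR^2/k^3)$ in the number of rounds. For strongly convex functions
the error bound is halved every $O((n/\sigma_1)^{1/3})$ rounds. For
scalar blocks, both exponents are optimal. We have not optimized the
constants or tested the method numerically. It remains open whether
the dependence on $P$ in \eqref{new} is the best possible, and what
the optimal rate is for $k$ between $\sqrt n$ and $n$.

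\end{document}
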